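# Orthogonal Residual Denoising: Minimax Estimation of Treatment Effects under Weak Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Small propensity scores amplify outcome noise, and they can make root-$N$ estimation of the average treatment effect (ATE) impossible. Huang, Leung, Wu and Yan proposed to avoid this *error compounding* by pooling residuals across units. We determine what pooling can achieve when the residuals share one unknown law. The answer depends on that law through the exponent $\alpha\in(0,2]$ of its Hellinger modulus under shifts. We find the minimax exponent for black-box nuisance estimates and for Hölder outcome regressions. For regular noise ($\alpha=2$), no estimator improves on the black-box exponent of clipped double machine learning. For every $\alpha<2$, a higher-order orthogonal transformation learned from the residuals preserves the signal while its variance tends to zero. Above a sharp threshold, the resulting ATE estimator is root-$N$ normal with the variance of a randomized trial, even when the inverse propensity score has infinite mean. For smooth outcome regressions it needs no propensity model.

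## 1 Introduction

Observational data are least informative about the units that almost never receive a given treatment. A lender seldom raises the credit line of a risky customer, yet that customer counts toward the population effect. Estimators of the ATE compensate by giving large weights to a few noisy outcomes.

Double Machine Learning (DML) [2] attains the nonparametric efficiency bound of Hahn [3]. With propensity score $\pi$ and residual variance $\sigma^2$, that bound contains $\sigma^2\mathbb E[1/\pi]$. When this term is infinite, regular root-$N$ estimation is impossible in the nonparametric model [4]. Trimming and clipping allow inference at slower rates [5], and Dorn [6] gives conditions on black-box nuisance errors for clipped DML. Mou et al. [7] obtain optimal rates without overlap over kernel classes.

Huang, Leung, Wu and Yan [1] call this instability *error compounding* and seek an estimator free of it. Their Robust Causal Learning (RCL) method combines a higher-order orthogonal score with draws from a pool of observed residuals. The draws rest on the assumption that residuals of different units are equal in law given the covariates. The efficiency bound above does not use this assumption. We ask whether it can remove error compounding, and at what best rate.

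Several lines of work are close to ours. Higher-order orthogonality is due to Mackey, Syrgkanis and Zadik [8]. Jin, Mackey and Syrgkanis [9] exploit independent *treatment* noise in the partially linear model, and show that fitted residuals can replace true ones up to high-order errors. Bonhomme, Jochmans and Weidner [10] construct orthogonal scores from a known smooth likelihood. Kim [11] shows that non-Gaussian outcome errors can lower the asymptotic variance for the ATE when the outcome mean is finite-dimensional. Faster rates under irregular noise are classical for location parameters [12]. They are also known for regression with one-sided errors [13] and for its linear functionals [14]. Here the noise density is unknown, and its irregularity need not occur at a boundary or at isolated points.

We propose *Orthogonal Residual Denoising* (ORD). Our contributions are as follows.

1. A Hellinger modulus of order $|s|^\alpha$, with $\alpha<2$, suffices for orthogonal scores of every order with variance $O(h^{2-\alpha})$ at scale $h$. These scores can be learned from the residual pool.
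2. We find the minimax exponent for black-box nuisance estimates under weak overlap. It includes a regime in which learning the noise law is the bottleneck.
3. We find the minimax exponent for $\beta$-Hölder regressions in dimension $d$. For example, let $\alpha\le1$, $\beta>d/2$ and $\mathbb P(\pi\le t)\lesssim t^\gamma$, with $\pi$ otherwise arbitrary and unknown. Root-$N$ estimation is possible if
$$\gamma\{1+(2-\alpha)\beta/d\}>1,$$
and impossible if the inequality is reversed.
4. In the root-$N$ regime ORD is efficient, and its variance contains no inverse propensity score.

Section 2 sets up the problem, Section 3 constructs ORD, and Section 4 states its guarantees. Section 5 evaluates the exponents in examples. The longer proofs are in the appendices.

## 2 Problem Formulation and Assumptions

### 2.1 The Problem Setup

We observe $N$ i.i.d. copies of $(Y,D,\mathbf Z)$. The covariates $\mathbf Z\in[0,1]^d$ have law $Q$, the treatment $D$ has finitely many levels, and $Y$ equals the potential outcome $Y^D$. With $\theta^i=\mathbb E Y^i$, the ATE between two levels is $\theta^i-\theta^j$.

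Fix a level $i$, write $\theta=\theta^i$, and relabel $D$ as the indicator of that level. Put $\pi(\mathbf Z)=\mathbb P(D=1\mid\mathbf Z)$ and $p=\mathbb P(D=1)$. Throughout, $\alpha\in(0,2]$ and $\gamma\in(0,1)$ are fixed, and $L\ge2$ is a sufficiently large constant.

**Assumption 1 (Exchangeable Residuals).** $Y^i=g(\mathbf Z)+\xi$ with $|g|\le L$. The noise $\xi$ is independent of $(D,\mathbf Z)$, has a density $f$, and satisfies $\mathbb E\xi=0$ and $\mathbb Ee^{|\xi|/L}\le2$.

Write $H(f_1,f_2)=\|\sqrt{f_1}-\sqrt{f_2}\|_2$ and $H_f(s)=H(f,f(\cdot-s))$.

**Assumption 2 (Noise Index).** $L^{-1}|s|^\alpha\le H_f(s)^2\le L|s|^\alpha$ for $|s|\le1$.

The upper bound extends to all $s$, since $H^2\le2$. Densities with finite Fisher information have $\alpha=2$. Uniform, exponential and truncated normal densities have $\alpha=1$. A centered gamma density with shape $\alpha<2$ has index $\alpha$ [12].

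**Assumption 3 (Weak Overlap).** $\mathbb P(\pi(\mathbf Z)\le t)\le Lt^\gamma$ for all $t>0$.

This allows $\mathbb E[1/\pi]=\infty$, and it bounds $p$ away from zero. We study two models satisfying Assumptions 1–3.

- **The black-box model** follows [15], [16]. The estimator is also given fits $\hat g,\hat\pi$, independent of the data, with
$$\|\hat g-g\|_\infty\le\delta=N^{-a},\qquad\|\hat\pi-\pi\|_\infty\le\epsilon=N^{-b},\qquad0<a<\tfrac12,\quad b>0.$$
- **The smooth model** supplies no fits. The regression $g$ has $\beta$-Hölder norm at most $L$, and $Q$ has a density in $[1/L,L]$.

**Definition 1 (Minimax Exponent).** A model has minimax exponent $\rho$ if, for every $\eta>0$, some estimator satisfies $\sup\mathbb P(|\hat\theta-\theta|>N^{-\rho+\eta})\to0$, and every estimator satisfies $\liminf_N\sup\mathbb P(|\hat\theta-\theta|>N^{-\rho-\eta})\ge1/2$. The suprema are over the model.

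Estimators may use the constants defining the model. Constants $c,C$ depend only on these and on fixed tuning exponents. Stochastic orders are uniform over the model, and "with high probability" means with probability tending uniformly to one.

### 2.2 Linear Scores and Denoising Scores

For a function $\psi$ and a candidate regression $\mathsf g$, consider the score
$$\vartheta-\mathsf g(\mathbf Z)-\frac Dp\{Y-\mathsf g(\mathbf Z)\}-D\Big(\frac1{\pi(\mathbf Z)}-\frac1p\Big)\psi\{Y-\mathsf g(\mathbf Z)\}.\tag{1}$$

**Definition 2 (Orthogonal Condition).** The function $\psi$ is orthogonal of order $k$ if $\mathbb E\psi^{(j)}(\xi)=\mathbf 1_{\{j=1\}}$ for $0\le j\le k$.

Under this condition, the first $k$ derivatives of (1) in $\mathsf g$ have conditional mean zero at the truth. Mixed derivatives involving the propensity need not vanish. In the variance of (1), the factor multiplying $\mathbb E[1/\pi]$ is $\mathbb E\psi(\xi)^2$.

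**Example 1 (DML).** The choice $\psi(x)=x$ gives the DML score, and the factor is $\sigma^2=\mathbb E\xi^2$.

**Example 2 (Rounding).** Let $\xi$ be uniform on $[-\frac12,\frac12]$, and let $\psi$ round to the nearest integer. As in dithered quantization [17], $\psi(\xi+s)$ has mean $s$ and variance at most $|s|$. Rounding keeps the signal and removes almost all the noise.

We now construct an analogue of rounding for every unknown noise law with $\alpha<2$.

## 3 The Proposed Method

### 3.1 Construction of the ORD Score

Let $\tilde f$ be a pilot density and $h\in(0,1]$. Write $S_s\tilde f=\{\tilde f(\cdot+s)+\tilde f(\cdot-s)\}/2$. Fix a smooth probability density $K$ supported in $[-1,1]$. For $\tau_l=2^{-l}$, define
$$T_l=\frac{S_{h\tau_l}\tilde f-\tilde f}{S_{h\tau_l}\tilde f+\tilde f},\qquad\chi_{l,x}(y)=\int T_l(y+hx+h\tau_l^3u)K(u)\,du,$$
with $0/0=0$. Each $T_l$ is the bounded test function associated with Le Cam's distance [18]. Let $\boldsymbol\chi$ be the vector of all $\chi_{l,x}$ with $1\le l\le J$ and $x\in[-1,1]\cap\tau_l^{3(k+2)}\mathbb Z$.

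**Theorem 1 (ORD Score).** *Let $\alpha<2$ and $k\ge1$. There are $J$ and $\eta_0,c,C>0$, depending only on $(\alpha,L,k)$, with the following property. Suppose that $f$ satisfies Assumption 2 and $H(\tilde f,f)\le\eta_0h^{\alpha/2}$. Then, for $|s|\le h$,*
$$\mathbb E|\boldsymbol\chi^{(j)}(\xi+s)|^2\le Ch^{\alpha-2j}\quad(0\le j\le k),\qquad|\mathbb E\boldsymbol\chi^{(j)}(\xi+s)|\le Ch^{\alpha-j}\quad(1\le j\le k+1).\tag{2}$$
*Moreover, the matrix $\mathbf A$ with rows $h^{j-\alpha}\mathbb E\boldsymbol\chi^{(j)}(\xi)^\top$, $j=1,\dots,k$, satisfies $\mathbf A\mathbf A^\top\succeq cI$.*

The proof is in Appendix A. Let $\mathbf A^+$ denote the pseudoinverse and $\mathbf e_1$ the first coordinate vector. Then
$$\psi=h^{1-\alpha}(\mathbf A^+\mathbf e_1)^\top\{\boldsymbol\chi-\mathbb E\boldsymbol\chi(\xi)\}$$
is orthogonal of order $k$ and has variance at most $Ch^{2-\alpha}$.

### 3.2 Establishment of the ORD Estimator

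For a fit $\hat g$, put $\Delta=g-\hat g$ and $\bar\Delta=\mathbb E[\Delta(\mathbf Z)\mid D=1]$. A treated unit has residual $R=Y-\hat g(\mathbf Z)=\xi+\Delta(\mathbf Z)$. We impose the orthogonal condition on these contaminated residuals.

A *block* is a set of $n=\lceil N/\log N\rceil$ observations not used elsewhere. We use a bounded number of blocks. The remaining observations form the main sample, whose average is denoted $\mathbb P_N$. Set
$$\kappa(a)=\min\{a,\,1/(1+\alpha)\}.$$

**Algorithm 1 (ORD).** The inputs are a fit with $\|\Delta\|_\infty\le\delta=N^{-a}$, where $0<a<1/2$, an exponent $\lambda\in(0,\kappa(a))$, and a weight function $w$.

1. Set $h=N^{-\lambda}$, $v=h^{2-\alpha}$ and $k=\lceil2/(a-\lambda)\rceil$.
2. On a first block, let $\tilde f$ be the histogram of the treated residuals with bin width $N^{-1/(1+\alpha)}$. Form $\boldsymbol\chi$.
3. Over the treated units of a second block, average $R$, $\boldsymbol\chi(R)$ and the rows $h^{j-\alpha}\boldsymbol\chi^{(j)}(R)^\top$. Call the results $\bar R_2$, $\bar{\boldsymbol\chi}$ and $\hat{\mathbf A}$.
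4. Set $\hat\psi=h^{1-\alpha}(\hat{\mathbf A}^+\mathbf e_1)^\top(\boldsymbol\chi-\bar{\boldsymbol\chi})$. If $\alpha=2$, omit $\boldsymbol\chi$ and set $\hat\psi(x)=x-\bar R_2$.
5. With $\bar R$ the mean treated residual in the main sample, return
$$\hat\theta=\mathbb P_N\hat g+\bar R+\mathbb P_N[D\,w(\mathbf Z)\,\hat\psi(R)].\tag{3}$$

**Corollary 2 (Denoised Residuals).** *With high probability over the two blocks, the following hold for a new treated unit, for all $\mathbf z$ and all integers $j\ge2$:*
$$\big|\mathbb E[\hat\psi(R)\mid\mathbf Z=\mathbf z]-\{\Delta(\mathbf z)-\bar\Delta\}\big|\le\sqrt{v/N}\,\log N,\tag{4}$$
$$\mathbb E[|\hat\psi(R)|^j\mid\mathbf Z=\mathbf z]\le j!\,C^j\,v\,(v/h)^{j-2}.\tag{5}$$
*If $f$ is known, one may take $\tilde f=f$ and any $\lambda\in(0,a)$.*

Thus the noise variance falls from order one to order $v$. The proof is in Appendix B.

## 4 Theoretical Analysis

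### 4.1 Minimax Results

Define
$$\zeta(a)=\frac{1-2a+(2-\alpha)\kappa(a)}{1+\gamma},\qquad e_{\rm box}=a+\gamma\min\{b,\zeta(a)\}.$$

**Theorem 3 (Black-Box Model).** *The minimax exponent is $\min\{1/2,e_{\rm box}\}$. If $f$ is any fixed known density satisfying the assumptions, the same formula holds with $\kappa(a)$ replaced by $a$.*

For $\alpha=2$, clipped DML attains this exponent. In particular, under Gaussian noise no estimator, including RCL, has a better one. For $\alpha<2$, denoising adds the term $(2-\alpha)\kappa(a)$. Ignorance of $f$ costs nothing in the exponent when $a\le1/(1+\alpha)$.

For the smooth model, put $d_*=d(1+1/\gamma)$ and
$$e_\beta=(\beta+d)\min\Big\{\frac1{\alpha\beta+d_*},\ \frac3{(1+\alpha)(2\beta+d_*)}\Big\}.$$

**Theorem 4 (Smooth Model).** *If $\pi$ is known, the minimax exponent is $\min\{1/2,e_\beta\}$ for every $\beta>0$. If $\pi$ is unknown, the exponent is the same whenever $\beta/d\ge\min\{1/2,e_\beta\}$, and in particular for all $\beta\ge d/2$.*

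For $\alpha\le1$, the second term in the minimum matters only when $e_\beta>1/2$. This gives the threshold stated in the Introduction.

**Theorem 5 (Efficiency).** *In the black-box model, suppose $e_{\rm box}>1/2$. In the smooth model, suppose $e_\beta>1/2$ and that either $\pi$ is known or $\beta>d/2$. Then a suitably tuned ORD estimator satisfies*
$$\hat\theta-\theta=\mathbb P_N\phi+o_P(N^{-1/2}),\qquad\phi=g(\mathbf Z)-\theta+D\xi/p.$$
*Its asymptotic variance $\operatorname{Var}g(\mathbf Z)+\sigma^2/p$ is locally asymptotically minimax at every law satisfying the model conditions with a constant smaller than $L$, taking $\hat g=g$ in the black-box model.*

If levels $i$ and $j$ both satisfy these conditions, subtraction gives an asymptotically normal ATE estimator with variance
$$\operatorname{Var}\{g^i(\mathbf Z)-g^j(\mathbf Z)\}+\sigma_i^2/p_i+\sigma_j^2/p_j.$$
This is Hahn's bound for a randomized trial with constant assignment probabilities $p_i,p_j$.

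The exponents in Theorems 3 and 4 also hold for the ATE of a binary treatment when both arms satisfy the model. Upper bounds follow by subtraction. Our lower-bound constructions have $\pi\le1/2$, so they apply when the other arm is given regression zero and a fixed noise law.

### 4.2 Auxiliary Results

The proofs use two lemmas and one proposition. The first lemma is a finite-difference counterpart of inequalities for second-order Fisher information; compare [19, Theorem 1.3].

**Lemma 6.** *For a universal $C$, every density $f$ and every $s$,*
$$\mathcal D_f(s):=\big\|\sqrt{f(\cdot+s)}+\sqrt{f(\cdot-s)}-2\sqrt f\big\|_2^2\le C\int\frac{(S_sf-f)^2}{S_sf+f}.$$

*Proof.* Let $\Phi(x,y)=(y-x)^3/(x+y)^2$, so that $|\Phi(x,y)|\le x+y$. For $x,y,z\ge0$ and $\mu=(x+z)/2$, we claim
$$(\sqrt x+\sqrt z-2\sqrt y)^2\le8\{\Phi(x,y)-\Phi(y,z)\}+C\frac{(\mu-y)^2}{\mu+y}.\tag{6}$$
If $y\notin[\mu/2,2\mu]$, the last fraction is at least $(\mu+y)/9$, and all other terms are $O(\mu+y)$.

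Otherwise, by homogeneity, take $x=1-u$, $z=1+u$ and $y=1+e$, with $|u|\le1$ and $-\frac12\le e\le1$. The left side is at most $2u^4+8e^2$. At $e=0$ the expression in braces equals $8u^4/(4-u^2)^2\ge u^4/2$. Its derivative in $e$ is $O(u^2+e^2)$. It is therefore at least
$$u^4/2-C|e|(u^2+e^2)\ge u^4/4-C'e^2,$$
which proves (6).

Apply (6) to the values $f(\cdot-s),f,f(\cdot+s)$ and integrate. The two $\Phi$ terms cancel by translation invariance. ∎

For a cube $B\subseteq[0,1]^d$, let $\mathbf p_B$ be the vector of monomials of degree less than $\beta$, in coordinates that map $B$ to the unit cube. Call $B$ *$m$-good* for a block if it contains a set of at most $m$ treated points whose Gram matrix satisfies $\sum\mathbf p_B\mathbf p_B^\top\succeq c_0mI$. Least squares on such a set reproduces these polynomials. Its weights are bounded by $C/m$ throughout $B$.

**Lemma 7.** *In the smooth model, there is $c_0>0$ with the following property. If $\pi\ge Lm/(n|B|)$ on at least half the volume of $B$, then $B$ is $m$-good with probability at least $1-Ce^{-cm}$.*

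*Proof.* A nonzero polynomial vanishes on a null set. By compactness of the unit sphere of coefficients, there is $c_0>0$ such that $|B|^{-1}\int_E\mathbf p_B\mathbf p_B^\top\succeq2c_0I$ whenever $E\subset B$ has volume $|B|/2$.

Choose such an $E$ on which the bound on $\pi$ holds. Thin the treated points to the constant intensity $m/|B|$ on $E$, discarding all others. The expected count is $m/2$, and the expected Gram matrix dominates $2c_0mI$. Apply Bernstein's inequality to the count and to each entry. ∎

**Proposition 8.** *Let $1<\alpha<2$. There is a prior on densities satisfying Assumptions 1 and 2 with the following property. Let $\bar f$ be the joint density of $M\le N$ residuals, averaged over the prior. Then, for every $\mathbf s\in\mathbb R^M$,*
$$H^2(\bar f,\bar f(\cdot-\mathbf s))\le C|\mathbf s|^2N^{(2-\alpha)/(1+\alpha)}\log^2N.$$

Appendix C proves the upper bounds, Appendix D proves Proposition 8, and Appendix E proves the lower bounds.

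## 5 Numerical Illustration

The table evaluates the exponent in Theorem 4 for $d=1$ and $\gamma=1/3$, with both the propensity and the noise density unknown.

| Noise index and example | $\beta=1$ | $\beta=3$ |
|---|---|---|
| $\alpha=2$ (Gaussian) | $1/3$ | $2/5$ |
| $\alpha=3/2$ (gamma, shape $3/2$) | $4/11$ | $8/17$ |
| $\alpha=1$ (uniform, exponential) | $2/5$ | $1/2$ |
| $\alpha=1/2$ (centered $\chi^2_1$) | $4/9$ | $1/2$ |

Theorem 5 applies to both entries equal to $1/2$. In general, no finite smoothness gives the root-$N$ rate when $\alpha=2$. For every $\alpha<2$ and every $\gamma\in(0,1)$, some finite smoothness does.

## 6 Conclusions

A common residual law can remove error compounding, and its Hellinger index determines when. ORD attains the minimax exponent by removing noise before the residuals are weighted or extrapolated.

The gain relies on independent additive noise, and our tuning uses the model exponents. Three questions remain open here: adaptation to those exponents, the subpolynomial factors outside the root-$N$ regime, and the smooth model with unknown propensity and $\beta/d<\min\{1/2,e_\beta\}$.

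## Appendix A: Proof of Theorem 1

For a density $f_1$, write $\|T\|_{f_1}=(\int T^2f_1)^{1/2}$. If $|T|\le1$, the triangle and Cauchy–Schwarz inequalities give
$$\|T\|_{f_2}\le\|T\|_{f_1}+H(f_1,f_2),\qquad\Big|\int T(f_1-f_2)\Big|\le H(f_1,f_2)(\|T\|_{f_1}+\|T\|_{f_2}).\tag{7}$$
We choose $J$ first and $\eta_0\le1$ afterwards.

**Step 1: the bounds (2).** Put
$$V_l=\int T_l(S_{h\tau_l}\tilde f-\tilde f)=\int T_l^2(S_{h\tau_l}\tilde f+\tilde f).$$
By convexity of $H^2$,
$$V_l\le2H^2(S_{h\tau_l}\tilde f,\tilde f)\le2H_{\tilde f}(h\tau_l)^2\le Ch^\alpha.$$
By (7), $\mathbb ET_l(\xi+s)^2\le Ch^\alpha$ for $|s|\le3h$. Define
$$M_l(x)=h^{-\alpha}\{\mathbb ET_l(\xi+hx)-\mathbb ET_l(\xi)\}.$$
Another use of (7) gives
$$|M_l(x)-M_l(x')|\le C|x-x'|^{\alpha/2}\qquad(x,x'\in[-3,3]).\tag{8}$$
The constants so far do not depend on $l$ or $J$. Since
$$\chi_{l,x}^{(j)}(y)=(-h\tau_l^3)^{-j}\int T_l(y+hx+h\tau_l^3u)K^{(j)}(u)\,du$$
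and $\int K^{(j)}=0$ for $j\ge1$, both bounds in (2) follow for any fixed $J$.

**Step 2: many scales have a large second difference.** The parallelogram law gives $\mathcal D_f(s)=4H_f(s)^2-H_f(2s)^2$. Hence, for $0<s\le1$,
$$\sum_{i=0}^{n_0-1}4^{-i-1}\mathcal D_f(2^is)=H_f(s)^2-4^{-n_0}H_f(2^{n_0}s)^2\ge s^\alpha\{L^{-1}-L2^{-n_0(2-\alpha)}\}.$$
As $\alpha<2$, we can fix $n_0$ so that the right side is at least $s^\alpha/(2L)$. Every $n_0$ consecutive indices therefore contain an index $l$ with $\mathcal D_f(h\tau_l)\ge c_1(h\tau_l)^\alpha$. Call such an index *active*.

We have $\mathcal D_{\tilde f}^{1/2}\ge\mathcal D_f^{1/2}-4\eta_0h^{\alpha/2}$. By (7), we also have
$$M_l(\tau_l)+M_l(-\tau_l)-2M_l(0)=2h^{-\alpha}V_l+O(\eta_0).$$
Apply Lemma 6 to $\tilde f$. If $\eta_0$ is small in terms of $J$, this second difference is at least $c_2\tau_l^\alpha$ for every active $l\le J$. Here $n_0,c_1,c_2$ depend only on $(\alpha,L)$.

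Put $\bar M_l(x)=\int M_l(x+\tau_l^3u)K(u)\,du$. The entry of $\mathbf A$ in row $j$ and column $(l,x)$ is $\bar M_l^{(j)}(x)$. By (8), $|\bar M_l-M_l|\le C\tau_l^{3\alpha/2}$ on $[-1,1]$. Thus, for all active $l\le J$ above a fixed threshold, the supremum norms on $[-1,1]$ satisfy
$$\|\bar M_l\|\le C,\qquad\|\bar M_l'\|\ge c\tau_l^{\alpha-1},\qquad\|\bar M_l''\|\ge c\tau_l^{\alpha-2},\qquad\|\bar M_l^{(j)}\|\le C\tau_l^{-3j}\quad(j\le k+1).\tag{9}$$

**Step 3: full rank.** For a unit vector $\mathbf u\in\mathbb R^k$, let $P_{\mathbf u}=\sum_{j=1}^ku_j\partial^j$, and let $q$ be its order. Suppose first that $q\ge2$. The interpolation inequalities
$$\|G^{(j)}\|\le\varepsilon\|G^{(q)}\|+C_\varepsilon\|G\|\qquad(j<q,\ \varepsilon>0)$$
imply $\|G''\|\le C_{\mathbf u}(\|G\|+\|P_{\mathbf u}G\|)$ for all smooth $G$. Since $\tau_l^{\alpha-2}\to\infty$, (9) gives $\|P_{\mathbf u}\bar M_l\|\ge\tau_l$ for all active $l\le J$ above a threshold $l(\mathbf u)$. If $q=1$, the same conclusion follows from the second bound in (9).

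Restricting $x$ to the grid changes this supremum by at most $C\tau_l^{-3(k+1)}\tau_l^{3(k+2)}=C\tau_l^3$. After increasing $l(\mathbf u)$, the maximum over the grid is at least $\tau_l/2$.

Some index in $[l(\mathbf u),l(\mathbf u)+n_0)$ is active. By the last bound in (9), its grid maximum remains at least $\tau_l/4$ on a neighborhood of $\mathbf u$. Neither this neighborhood nor $l(\mathbf u)$ depends on $f$, $\tilde f$, $h$ or $J$.

Cover the unit sphere by finitely many such neighborhoods, and let $J$ exceed all the corresponding values $l(\mathbf u)+n_0$. Then $|\mathbf A^\top\mathbf u|\ge2^{-J-2}$ for every unit vector. ∎

## Appendix B: Proof of Corollary 2

Each block contains at least $cn$ treated units with high probability. For $\alpha=2$, the claims follow from Assumption 1 and $\bar R_2-\bar\Delta=O_P(n^{-1/2})$. Assume $\alpha<2$.

**The pilot density.** Let $u=N^{-1/(1+\alpha)}$, and let $\Pi$ denote averaging over the bins. The treated residual density $f_R$ is a mixture of shifts of $f$. Convexity gives
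$$H^2(\Pi f_R,\Pi f)\le H^2(f_R,f)\le L\delta^\alpha,\qquad H^2(\Pi f,f)\le u^{-1}\int_{-u}^uH_f(s)^2ds\le2Lu^\alpha.$$
A bin of probability $q$ contributes at most $\min\{2q,C/n\}$ to $\mathbb EH^2(\tilde f,\Pi f_R)$. Use the second bound on $[-C\log N,C\log N]$ and the first outside it. Then
$$H^2(\tilde f,f)=O_P(\delta^\alpha+u^\alpha\log^2N)=o_P(h^\alpha).$$
We may thus condition on a first block for which Theorem 1 applies.

**Orthogonality under contamination.** Let $\mathbf A_*$ and $\boldsymbol\chi_*$ be the population versions of $\hat{\mathbf A}$ and $\bar{\boldsymbol\chi}$. By (2), $\mathbf A_*=\mathbf A+O(\delta/h)$, so $\mathbf A_*$ has full row rank and a bounded pseudoinverse. Define
$$G(s)=h^{1-\alpha}(\mathbf A_*^+\mathbf e_1)^\top\{\mathbb E\boldsymbol\chi(\xi+s)-\boldsymbol\chi_*\}-(s-\bar\Delta).$$
Independence of $\xi$ gives $\mathbb E[G^{(j)}(\Delta)\mid D=1]=0$ for $0\le j\le k$. Each of these derivatives therefore has a zero in $[-\delta,\delta]$. Also $|G^{(k+1)}|\le Ch^{-k}$ on that interval, by (2). Integrating $k+1$ times yields
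$$\sup_{|s|\le\delta}|G(s)|\le C\delta(\delta/h)^k\le CN^{-2}.$$

**Sampling error.** By (2),
$$\hat{\mathbf A}-\mathbf A_*=O_P((nh^\alpha)^{-1/2})=o_P(1),\qquad\bar{\boldsymbol\chi}-\boldsymbol\chi_*=O_P((h^\alpha/n)^{1/2}).$$
The first bound passes to the pseudoinverses. Moreover, $|\mathbb E\boldsymbol\chi(\xi+s)-\boldsymbol\chi_*|\le Ch^\alpha$ for $|s|\le\delta$. Uniformly over these $s$,
$$\mathbb E_\xi\hat\psi(\xi+s)=s-\bar\Delta+G(s)+O_P(\sqrt{v/n}),$$
which proves (4).

With high probability, $|\hat\psi|\le Ch^{1-\alpha}=Cv/h$ and $\mathbb E_\xi\hat\psi(\xi+s)^2\le Cv$. These two bounds give (5). If $\tilde f=f$, the pilot step is unnecessary, and the rest uses only $\lambda<a<1/2$. ∎

## Appendix C: Proofs of the Upper Bounds

Let $\hat g$ be independent of the main sample, with $\|\Delta\|_{L^2(Q)}=o_P(1)$. Chebyshev's inequality, conditional on $\hat g$, gives
$$\mathbb P_N\hat g+\bar R=\theta+\mathbb P_N\phi+(\bar\Delta-\mathbb E\Delta)+o_P(N^{-1/2}).\tag{10}$$

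### C.1 The Black-Box Model

Take
$$t=\max\{\epsilon,\ (v/(N\delta^2))^{1/(1+\gamma)}\},\qquad w=1/\max(\hat\pi,t).$$
Since $t\ge\epsilon$, we have $w\le2/\max(\pi,t)$ and $|\pi w-1|\le tw$. Assumption 3 gives $\mathbb Ew\le Ct^{\gamma-1}$. Hence
$$\pi w\le2,\qquad\mathbb E|\pi w-1|\le Ct^\gamma,\qquad\mathbb E[\pi w^2]\le Ct^{\gamma-1}.\tag{11}$$

By Corollary 2, the last term of (3) has conditional mean
$$\mathbb E\Delta-\bar\Delta+O(\delta t^\gamma+\sqrt{v/N}\log N).$$
Its conditional variance is at most $Cvt^{\gamma-1}/N\le C\delta^2t^{2\gamma}$. Together with (10), this gives
$$\hat\theta-\theta=\mathbb P_N\phi+O_P(\delta t^\gamma\log N)+o_P(N^{-1/2}).$$
As $\lambda\uparrow\kappa(a)$, the exponent of $\delta t^\gamma$ tends to $e_{\rm box}$. For known $f$, let $\lambda\uparrow a$ instead. This proves the upper bounds in Theorem 3 and the corresponding expansion in Theorem 5.

With $v=1$, (11) also bounds the error of clipped DML by $O_P(N^{-1/2}+\delta t^\gamma)$.

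### C.2 Learning the Regression by Repeated Denoising

Define
$$\Gamma(a)=\frac{\beta\{1+(2-\alpha)\kappa(a)\}}{2\beta+d_*}.$$
This function is continuous and nondecreasing. Its unique fixed point is $a_\beta=\beta e_\beta/(\beta+d)$, and $\Gamma(a)>a$ for $a<a_\beta$. Put $a_*=\min\{a_\beta,1/2\}$.

Call $a$ *reachable* if some fit built from a fixed number of blocks has $\|\Delta\|_\infty\le N^{-a}$ with high probability. We show that every $a<a_*$ is reachable.

Suppose $a\in(0,a_*)$ is reachable, and run Steps 1–4 of Algorithm 1. On a new block, form the denoised outcomes
$$Y^*=\hat g(\mathbf Z)+\bar R_2+\hat\psi(R).$$
By (4), their regression function is
$$g+z_0+O(\sqrt{v/N}\log N),\qquad z_0=\bar R_2-\bar\Delta=O_P(n^{-1/2}).\tag{12}$$
To start the induction, use $Y^*=Y$, $\lambda=0$ and $h=v=1$.

Choose a dyadic side length $r$ with $r^\beta\asymp N^{-\Gamma(\lambda)}$, and set
$$t=\{r^d/(2L^2)\}^{1/\gamma},\qquad m=nr^dt/L.$$
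Then $v/m\asymp r^{2\beta}\log N$. Since $v\ge h^2$ and $\Gamma(\lambda)>\lambda$, the number $m$ grows polynomially in $N$.

The set $\{\pi\le t\}$ has volume at most $r^d/2$. By Lemma 7, all dyadic cubes of side $r$ are $m$-good with high probability. In each cube, select a qualifying set using only covariates and treatments, and fit $Y^*$ by least squares.

Apply Bernstein's inequality, using (5), to each fitted coefficient. With (12), the supremum error of the new fit is
$$O_P\Big(r^\beta+\sqrt{\frac{v\log N}m}+\frac{v\log N}{hm}+\frac{\log N}{\sqrt N}\Big)=O_P\big((r^\beta+N^{-1/2})\log^2N\big),$$
where we used $r^\beta\le Ch$.

Letting $\lambda\uparrow\kappa(a)$ shows that every exponent below $\min\{\Gamma(a),1/2\}$ is reachable. By continuity, the supremum of the reachable exponents cannot be less than $a_*$.

If $\pi$ is known, apply C.1 with $\epsilon=0$ and $a$ close to $a_*$. When $a_\beta\le1/2$, the fixed-point equation gives $a_\beta+\gamma\zeta(a_\beta)=e_\beta$. When $a_\beta>1/2$, we have $\alpha<2$, so $a+\gamma\zeta(a)>1/2$ for $a$ near $1/2$. This proves the upper bounds in Theorems 4 and 5 for known $\pi$.

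### C.3 Unknown Propensity

Take $a$ close to $a_*$ and $\lambda$ close to $\kappa(a)$. Define $Y^*$, $r$ and $t$ as in C.2. For dyadic $u$ between $u_0\asymp N^{-1/d}$ and $r$, put
$$t_u=\max\{t,\ L\log^2N/(nu^d)\},\qquad m_u=nu^dt_u/L.$$
For large $N$, we have $t_r=t$ and $t_{u_0}\ge1$.

At each $\mathbf z$, use the smallest dyadic cube containing $\mathbf z$ that is $m_u$-good, where $u$ is its side. Let $\check g(\mathbf z)$ be the least-squares fit of $Y^*$ on that cube, or zero if there is no such cube. With high probability one exists for every $\mathbf z$. Our estimator is (3) with fit $\check g$ and $w=0$.

By Lemma 7 and a union bound, with high probability every cube of side $u$ that is not good has $\pi\le t_u$ on at least half its volume. Such cubes have total volume at most $Ct_u^\gamma$.

Let $E_u$ be the set of points using side $u$. For $u>u_0$, it lies in cubes of side $u/2$ that are not good. Since $t_{u/2}\le2^dt_u$ and $t_{u_0}\ge1$, we get $Q(E_u)\le Ct_u^\gamma$ for every $u$.

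Condition on the earlier blocks and on the design of the current one. By (10), it remains to control
$$\int(1-\pi/p)(\check g-g)\,dQ.$$
The weight $1-\pi/p$ is bounded and integrates to zero, so the constant $z_0$ in (12) cancels. The bias is at most
$$C\sum_uu^\beta t_u^\gamma+C\sqrt{v/N}\log N.$$
The summand is a maximum of two powers of $u$, so it is largest at an endpoint. Also $\sqrt{v/N}\le\sqrt{vt^{\gamma-1}/N}\asymp r^{\beta+d}$. Up to logarithms, the bias is therefore $O(r^{\beta+d}+N^{-\beta/d})$.

Fits on distinct cubes of the same side are conditionally independent. The contribution of $E_u$ thus has variance at most
$$\frac{Cv}{m_u}\sum_BQ(E_u\cap B)^2\le\frac{Cvt_u^{\gamma-1}}n\le\frac{Cvt^{\gamma-1}}n\le Cr^{2(\beta+d)}\log N.$$
There are $O(\log N)$ side lengths. Since $m_u\ge\log^2N$, we also have $\|\check g-g\|_{L^2(Q)}=o_P(1)$. Hence
$$\hat\theta-\theta=\mathbb P_N\phi+O_P\big((r^{\beta+d}+N^{-\beta/d})\log^CN\big)+o_P(N^{-1/2}).$$
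The exponent of $r^{\beta+d}$ can be made arbitrarily close to $(1+d/\beta)\Gamma(a_*)$. This equals $e_\beta$ if $a_\beta\le1/2$, and exceeds $1/2$ otherwise. The remaining upper bounds follow. ∎

## Appendix D: Proof of Proposition 8

**The prior.** Let $f_0$ be a smooth, positive, even density that is constant on $[-1,1]$ and proportional to $e^{-|x|}$ for large $|x|$. Let $\varphi$ be smooth, supported in $(1/4,3/4)$ and symmetric about $1/2$, with $\int\varphi=0$ and $\|\varphi\|_\infty=1$.

For each $j\ge j_0$, place $\lfloor2^j/j^2\rfloor$ intervals of length $2^{-j}$ in $[0,1]$, with all intervals disjoint. On an interval $B$ of level $j$, put
$$\varphi_B(x)=A_j\varphi(2^j(x-\min B)),\qquad A_j=j2^{-j\alpha/2}.$$
Choose $j_0$ large enough that this placement is possible and $A_j\le1/2$. With independent uniform signs $\varepsilon_B$, set
$$f=f_0\Big(1+\sum_B\varepsilon_B\varphi_B\Big).$$
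Each $f$ is a centered density with exponential tails.

Write $\sqrt f=\sqrt{f_0}+\sum_jb_j$, where $b_j$ is supported on level $j$. Then $\|b_j\|_2\le C2^{-j\alpha/2}$ and $\|b_j'\|_2\le C2^{j(1-\alpha/2)}$. For $|s|\le1$,
$$H_f(s)\le C|s|+C\sum_j2^{-j\alpha/2}\min(1,2^j|s|)\le C|s|^{\alpha/2}.$$

For small $s>0$, choose $j$ with $2^js\in[1/8,1/4]$. Integrate over those $x$ for which $x$ and $x+s$ lie in the same interval of level $j$. This gives
$$H_f(s)^2\ge cj^{-2}A_j^2\min_{1/8\le y\le1/4}\|\varphi(\cdot+y)-\varphi\|_2^2\ge cs^\alpha.$$
For the remaining $s\le1$, the second inequality in (7), which is valid for $T(x)=x$, gives $H_f(s)\ge cs$. So Assumption 2 holds for large $L$.

**The information bound.** It suffices to prove a uniform bound for finitely many levels and then pass to the $L^1$ limit. Let $\partial=\sum_ms_m\partial/\partial x_m$. Then
$$H^2(\bar f,\bar f(\cdot-\mathbf s))\le\tfrac14\mathbb E(\partial\log\bar f)^2.$$
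The mixture density factors as
$$\bar f=\prod_mf_0(x_m)\prod_B\Lambda_B,\qquad\Lambda_B=\tfrac12\prod_{x_m\in B}(1+\varphi_B(x_m))+\tfrac12\prod_{x_m\in B}(1-\varphi_B(x_m)).$$
The score of the first product has second moment at most $C|\mathbf s|^2$. Indeed, given the signs, its terms are independent and centered, because $f_0'=0$ wherever $f\ne f_0$.

Condition on which interval, if any, contains each observation. This allocation is independent of the signs. The $n_B$ points in $B$ then have density $\Lambda_B$ relative to the uniform law. The scores $U_B=\partial\Lambda_B/\Lambda_B$ are independent and centered.

For $B$ of level $j$, put $W_B=4^jA_j^2\sum_{x_m\in B}s_m^2$. Convexity of Fisher information gives $\mathbb EU_B^2\le CW_B$.

If $n_BA_j^2\le1$, a better bound holds. The arithmetic–geometric mean inequality gives $\Lambda_B\ge(1-A_j^2)^{n_B/2}\ge e^{-1}$. Expanding the products,
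$$\partial\Lambda_B=\sum_{x_m\in B}s_m\varphi_B'(x_m)\sum_{\mathcal T}\prod_{i\in\mathcal T}\varphi_B(x_i),$$
where $\mathcal T$ ranges over the odd-sized sets of other points in $B$. The functions $1,\varphi_B,\varphi_B'$ are orthogonal on $B$, so these terms are orthogonal under the uniform law. Thus $\mathbb EU_B^2\le CW_B\{(1+A_j^2)^{n_B-1}-1\}$.

In all cases, therefore,
$$\mathbb EU_B^2\le CW_B\min\{1,(n_B-1)A_j^2\}.$$
An observation falls in level $j$ with probability at most $j^{-2}$. Given that it falls in $B$, the mean of $n_B-1$ is at most $N2^{-j}$. Averaging over the allocation yields
$$\mathbb E(\partial\log\bar f)^2\le C|\mathbf s|^2\Big[1+\sum_j2^{j(2-\alpha)}\min\{1,Nj^22^{-j(1+\alpha)}\}\Big].$$
Splitting the sum at $2^j=N^{1/(1+\alpha)}$ proves the claim. ∎

## Appendix E: Proofs of the Lower Bounds

We use Le Cam's testing argument [18]. Suppose two priors induce data laws whose total variation distance tends to zero, and their targets are separated by more than $2\omega$ with probability tending to one. Then every estimator has worst-case probability at least $1/2-o(1)$ of an error exceeding $\omega$.

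**The term $1/2$.** Take $\pi=\hat\pi=1/2$ and $g=\hat g=z_1$. Compare the covariate densities $1$ and $1+(z_1-1/2)/(\sqrt N\log N)$. The Hellinger distance between the samples tends to zero, and the targets differ by $1/(12\sqrt N\log N)$.

**The noise terms.** Let $Q$ be uniform. Set $\pi=\hat\pi=r^{d/\gamma}$ on $[0,r]^d$ and $\pi=\hat\pi=1/2$ elsewhere, so that Assumption 3 holds. With $\hat g=0$, compare $g=0$ and $g(\mathbf z)=\nu G(\mathbf z/r)$. Here $G$ is a fixed nonzero smooth function supported inside the unit cube, with $0\le G\le1$.

The targets differ by $c\nu r^d$, and the expected number of affected observations is $Nr^{d_*}$. Conditioning on the design, the squared Hellinger distance between the samples is at most
$$LNr^{d_*}\nu^\alpha\tag{13}$$
for any fixed $f$. For $1<\alpha<2$ and the prior in Proposition 8, it is at most
$$Cr^{d_*}\nu^2N^{3/(1+\alpha)}\log^2N.\tag{14}$$

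In the black-box model, take $\nu=\delta$ and $r^{d/\gamma}=N^{-\zeta(a)}/\log^3N$. If $\kappa(a)=a$ or $\alpha=2$, then (13) tends to zero. The same calculation covers known $f$, with $a$ in place of $\kappa(a)$. In the remaining case $1<\alpha<2$, and (14) tends to zero. The separation is $N^{-a-\gamma\zeta(a)}$ up to logarithms.

In the smooth model we may assume $e_\beta<1/2$. Take $r^\beta=N^{-a_\beta}/\log^2N$ and $\nu=cr^\beta$, with $c$ small enough for the Hölder condition. If $a_\beta=\beta/(\alpha\beta+d_*)$, then (13) tends to zero. Otherwise $\alpha<2$ and $1/(1+\alpha)<a_\beta<1/2$, so (14) applies and tends to zero. The separation is $N^{-e_\beta}$ up to logarithms. Both hypotheses have the same propensity, so the bound holds when $\pi$ is known.

**The propensity term.** This construction is of the type used in [15], [16]. Let $Q$ be uniform and $\hat g=0$. On a set $E$ of measure $\epsilon^\gamma$, put $\hat\pi=2\epsilon$. Off $E$, put $\pi=\hat\pi=1/2$ and $g=0$. Divide $E$ into $N^3$ equal cells, and draw $(\pi,g)$ independently across cells:

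- Under the first prior, draw $(2\epsilon,\delta)$ or $(2\epsilon,-\delta)$ with probabilities $3/4$ and $1/4$.
- Under the second prior, draw $(3\epsilon,\delta)$ or $(\epsilon,-\delta)$ with equal probabilities.

Every draw belongs to the black-box model, for any fixed $f$. Given its covariates, one observation has the same law under both priors. Two observations share a cell with probability $O(1/N)$, so the total variation distance tends to zero. The ratio $\theta/(\delta\epsilon^\gamma)$ tends in probability to $1/2$ under the first prior and to $0$ under the second. This gives the exponent $a+\gamma b$ and completes Theorems 3 and 4.

**Efficiency.** Tilt $Q$ by $1+xu_1$ and the residual density by $1+xu_2$. Here $u_1,u_2$ are bounded and centered, and $u_2$ is Lipschitz. Absorb the new residual mean into $g$.

For $|s|\le1$, the modulus $H_f(s)$ changes by at most $C|x|\{H_f(s)+|s|\}$. The regression moves by a constant of order $|x|$. Hence the path remains in the model for $x=O(N^{-1/2})$ and large $N$.

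The path is differentiable in quadratic mean, with score $U=u_1(\mathbf Z)+Du_2(\xi)$. The derivative of the target is
$$\mathbb E[u_1g]+\mathbb E[\xi u_2]=\mathbb E[\phi U].$$
By the local asymptotic minimax theorem [20, Theorem 8.11], the local risk under any bowl-shaped loss is at least that of a centered normal law with variance $(\mathbb E\phi U)^2/\mathbb EU^2$. These scores approximate $\phi$ in $L^2$, so the supremum of this variance is $\mathbb E\phi^2=\operatorname{Var}g(\mathbf Z)+\sigma^2/p$. The uniform expansions in Appendix C attain it for every bounded continuous bowl-shaped loss. ∎
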